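# On strictly optimal control in an infinite horizon problem with random payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control is strictly optimal if it solves the free-endpoint problem exactly for an unbounded sequence of horizons. We ask whether such a control exists when the payoff is drawn at random, and how sparse its horizons then are. We answer both questions for a scalar problem with independent exponential rewards on a space-time lattice, a control form of exponential last passage percolation. Almost surely there is exactly one strictly optimal control. It is optimal for the integer horizon $n$ with probability of order $n^{-2/9}$. If $\tau_1<\tau_2<\dots$ are all such horizons, then almost surely $\sum\tau_i^{-s}$ converges precisely for $s>7/9$. The exponents come from a planar random walk in a wedge of angle $3\pi/4$. An example shows that with time-periodic rewards the same problem may have no strictly optimal control.

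*Keywords:* infinite horizon problem, strictly optimal control, random payoff, last passage percolation, random walk in a cone.

## § 1. Definitions and notation

We wish to maximize, as $T\to\infty$, the functional
$$J[u](T)=\int_0^T g(t,x(t))\,dt \tag{1.1}$$
over measurable controls of the scalar system
$$\dot x=u,\qquad x(0)=0,\qquad u(t)\in U(t). \tag{1.2}$$
Each period $[n-1,n)$ consists of a move followed by a harvest:
$$\begin{aligned}
&U(t)=[0,2],&& g(t,x)=0 &&\text{for } t\in[n-1,n-\tfrac12),\\
&U(t)=\{0\},&& g(t,x)=2\,\omega(n,\lfloor x+\tfrac12\rfloor)\cos^2\pi x &&\text{for } t\in[n-\tfrac12,n).
\end{aligned}$$
Except in § 7, the *rewards* $\omega(n,k)$, $(n,k)\in\mathbb Z^2$, are independent exponential variables with mean 1. The controller knows them all in advance. Both $g$ and $\partial g/\partial x$ are locally Lipschitz in $x$, and every realization is a problem of the class studied by Khlopin [1].

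Call $T$ an *optimal horizon* of $u^0$ if $J[u^0](T)\ge J[u](T)$ for all admissible $u$. Following [1], a control is *strictly optimal* if its optimal horizons are unbounded. Related criteria, usually under the name "strong optimality", are treated in [2, 3].

In [1] the existence of such a control is assumed, and necessary conditions are derived for the control and for its sequence of horizons $\tau$. These conditions can be overdetermined when the state has dimension greater than one, which is offered there as a reason why such controls are rare. That count does not say whether a scalar problem with unstructured data has a strictly optimal control, or what $\tau$ looks like.

Throughout, $c,C$ denote positive constants that may change from line to line, and $t_+=\max(t,0)$. Controls that agree almost everywhere are identified.

**Theorem 1.** *With independent exponential rewards of mean 1, problem (1.1)–(1.2) almost surely has exactly one strictly optimal control. Let $\tau=\{\tau_1<\tau_2<\dots\}$ be the set of its positive integer optimal horizons. Then:*

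1. *$c\,n^{-2/9}\le \mathbb P(n\in\tau)\le C\,n^{-2/9}$ for all large $n$;*
2. *almost surely, $\sum_i\tau_i^{-s}<\infty$ if and only if $s>7/9$.*

In particular, the expected number of optimal horizons among $1,\dots,N$ is of order $N^{7/9}$. The proof occupies §§ 2–6.

## § 2. Relations of dynamic programming

A *path* is a sequence of vertices $(n,k_n)\in\mathbb Z^2$ with $k_{n+1}-k_n\in\{0,1\}$; we call $n$ the *level*. The weight of a path is the sum of the rewards at its vertices. Almost surely, distinct finite paths have distinct weights. Let $G(z,z')$ be the largest weight of a path from $z$ to $z'$. The path attaining it is the *geodesic*. Put
$$o=(0,0),\qquad G_n(k)=G(o,(n,k)),\qquad y_n=\operatorname*{argmax}_{0\le k\le n}G_n(k).$$

For a trajectory of (1.2), the numbers $k_j=\lfloor x(j)+\frac12\rfloor$ form a path. For $T\in(n-\frac12,n+\frac12]$ and $\vartheta=\min(1,2(T-n)+1)>0$,
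$$J[u](T)=\sum_{j=1}^{n-1}\omega(j,k_j)\cos^2\pi x(j)+\vartheta\,\omega(n,k_n)\cos^2\pi x(n). \tag{2.1}$$
Each path from $o$ is followed exactly, in the sense that $x(j)=k_j$, by a unique control. So a control with optimal horizon $T$ follows a geodesic up to level $n$. The weight of this geodesic is at least $\max G_n-\max_{0\le k\le n}\omega(n,k)$. For $T=n$ it is the geodesic to $(n,y_n)$.

This is exponential last passage percolation, and we use three known facts about it.

**(A) Concentration** (Ledoux and Rider [4]; see [5, Theorem 4.1]). Let $\Gamma(n,k)=(\sqrt k+\sqrt{n-k})^2$. For $\kappa>0$ and $\kappa\le k/n\le1-\kappa$,
$$\mathbb P\big(|G_n(k)-\Gamma(n,k)|\ge xn^{1/3}\big)\le C_\kappa e^{-c_\kappa x}\qquad(x\ge0).$$

**(B) The Busemann function** ([6, Theorems 2.2 and 3.3]; coalescence goes back to [7]). Almost surely there is a function $B$, defined up to an additive constant, such that
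$$G(z,(n,k))-G(z',(n,k))\to B(z)-B(z')$$
along every sequence with $n\to\infty$ and $k/n\to\frac12$. It satisfies
$$B(n,k)=\omega(n,k)+\max\{B(n+1,k),B(n+1,k+1)\}. \tag{2.2}$$
For fixed $n$, the differences $B(n,k)-B(n+1,k+\varepsilon)$, with $k\in\mathbb Z$ and $\varepsilon\in\{0,1\}$, are independent exponential variables with mean 2. They depend only on the levels $\ge n$. A *ray* is an infinite path that always takes the maximizing step in (2.2). Any two rays coalesce. Finally, by the variance bound of [8], the variables
$$n^{-1/3}\big(B(o)-B(n,\lfloor n/2\rfloor)-2n\big) \tag{2.3}$$
are tight.

**(C) Shift invariance** (Dauvergne [9, Theorem 1.2], conjectured in [10]). In the coordinates $(k,n-k)$, the paths between two vertices fill a rectangle. One rectangle *crosses* another if its horizontal projection contains that of the other and its vertical projection is contained in that of the other. Suppose each rectangle of one family crosses, and is strictly wider than, each rectangle of a second family. Suppose this remains true after the first family is translated by a lattice vector. Then the translation preserves the joint law of all the corresponding values of $G$.

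Let $(n,\gamma_n)$ be the ray from $o$, and let $u^0$ be the control that follows it. Iterating (2.2) gives
$$B(o)=\max_{k,\varepsilon}\,[G_n(k)+B(n+1,k+\varepsilon)], \tag{2.4}$$
and the maximum is attained only at $k=\gamma_n$, $k+\varepsilon=\gamma_{n+1}$. Segments of $\gamma$ are geodesics. By (B), geodesics from $o$ to $(n,k)$ converge to $\gamma$ when $n\to\infty$ and $k/n\to\frac12$. The integer $n$ is an optimal horizon of $u^0$ exactly on the event
$$E_n=\{\gamma_n=y_n\}.$$

Convergence of geodesics concerns their initial segments, whereas $E_n$ requires agreement up to the last step. The closest results known to us concern other exceptional times, in the scaling limit. The times at which a geodesic visits a fixed line have dimension $1/3$ [11]. The times at which the optimal free endpoint is not unique have dimension $2/3$ [12, 13]. We have not found the event $E_n$ studied before.

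**Lemma 1.** *Let $\delta>0$. Outside an event of probability at most $C_\delta n^{-2}$, every $n$-step path from $o$ of weight at least $\max G_n-\sqrt n$ satisfies $\max_j|k_j-j/2|\le\delta n$.*

*Proof.* Let $z,z'$ lie, in this order, on an $n$-step path from $o$, and put $m=\lceil\kappa n\rceil$. Then $G(z,z')\le G(z,z'+(2m,m))$, and (A) applies to the right side. The function $\Gamma$ is continuous and homogeneous. So for any $\epsilon>0$ and small $\kappa$, a union bound shows that, with the required probability,
$$G(z,z')\le\Gamma(z'-z)+\epsilon n\ \text{ for all such pairs},\qquad \max G_n\ge(2-\epsilon)n.$$
Since $\Gamma(j,k)\le 2j-2(k-j/2)^2/j$, a path that deviates by more than $\delta n$ has weight at most $(2-2\delta^2+2\epsilon)n$. Take $\epsilon=\delta^2/2$. □

## § 3. An explicit formula for the law of the value function

A *walk* has independent steps with density $\frac14e^{-|x|/2}$. A *bridge* is a walk conditioned on its two ends. Planar walks and bridges have two independent coordinates. By (B), the increments of $B$ along a level are those of a walk.

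The next formula is a form of the Gibbs property of last passage profiles [14, 15], and we prove it directly. Its use for resampling and monotone comparison follows Corwin and Hammond [15].

Put $\phi^n_k=G_n(k)-\omega(n,k)$ and
$$\pi_n(h)=\exp\Big(-\tfrac12(h_0+h_n)-\tfrac12\sum_{k=1}^n|h_k-h_{k-1}|\Big),\qquad h\in\mathbb R^{n+1}.$$

**Proposition 1.** *The vector $G_n$ has density $\pi_n(h)\,\mathbb P(\phi^n\le h)$.*

*Proof.* The case $n=0$ is clear. For $h\in\mathbb R^{n+1}$ and $h'\in\mathbb R^{n+2}$ put
$$h^\vee=\big(h_0,\max(h_0,h_1),\dots,\max(h_{n-1},h_n),h_n\big),\qquad h'^\wedge=\big(\min(h'_k,h'_{k+1})\big)_{k=0}^n.$$
Write $\Sigma$ for the sum of coordinates. Then
$$\pi_n(h)=e^{\Sigma h-\Sigma h^\vee},\qquad \pi_{n+1}(h')=e^{\Sigma h'^\wedge-\Sigma h'},\qquad h^\vee\le h'\iff h\le h'^\wedge.$$
Since $\phi^{n+1}=G_n^\vee$, induction shows that the density of $G_{n+1}$ at $h'$ is
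$$\int_{h\le h'^\wedge}\pi_n(h)\,\mathbb P(\phi^n\le h)\,e^{\Sigma h^\vee-\Sigma h'}dh
=\pi_{n+1}(h')\int_{\xi\ge0}e^{-\Sigma\xi}\,\mathbb P(\phi^n+\xi\le h'^\wedge)\,d\xi.$$
The last integral equals $\mathbb P(G_n\le h'^\wedge)=\mathbb P(\phi^{n+1}\le h')$. □

We may therefore attach to $G_n$ an auxiliary *floor* $\phi$, so that $(G_n,\phi)$ is independent of the levels $>n$ and has law
$$\pi_n(h)\,\mathbf 1_{h\ge\phi}\,dh\;\mathbb P(\phi^n\in d\phi).$$

**Corollary 1.** *Fix disjoint open intervals with integer ends in $[0,n]$. Given $\phi$ and the values of $G_n$ outside them, the pieces of $G_n$ inside are independent bridges conditioned to stay above $\phi$. They stochastically dominate independent bridges with the same ends.*

*Proof.* The first claim is read off the joint law. The function $-|x-y|$ is supermodular, so bridges satisfy the FKG inequality [16]. Staying above $\phi$ is an increasing event, which gives the second claim. □

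A *profile of radius $\ell$* is a random vector $(X_j)_{|j|\le\ell}$ with $X_0=0$. Call it *regular* if, given $X_{-\ell}$ and $X_\ell$, it stochastically dominates the pair of independent bridges from $0$ to these two values. With $s_\pm=X_{\pm\ell}/\sqrt\ell$, define
$$\alpha(s)=(1+|s|)^9\,\mathbf 1_{s\le0},\qquad \beta(s)=(1+|s|)^{4/3}(1+\max(s,0))^{-5},$$
$$\mathfrak m(X)=\mathbb E\big[\alpha(s_-)\alpha(s_+)+\beta(s_-)\beta(s_+)\big].$$
A two-sided walk is regular and has $\mathfrak m\le C$.

**Lemma 2.** *Let $n$ be large and $n^{2/3}/10\le\ell\le10n^{2/3}$. Let $\Lambda=[w^-,w^+]$ be an integer interval of length at most $10n^{2/3}$, and suppose $|v-w-n/2|\le n/5$ for some $w\in\Lambda$. Then there is a regular profile $X$ of radius $\ell$, depending only on levels $0,\dots,n$, such that*
$$X_j\le G((0,w),(n,v+j))-G((0,w),(n,v))\qquad(w\in\Lambda,\ |j|\le\ell), \tag{3.1}$$
$$\mathfrak m(X)\le C(1+r)^{-2},\qquad r=|v-w^--n/2|\,n^{-2/3}. \tag{3.2}$$

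*Proof.* Define $X_j$ as the right side of (3.1), with $w=w^-$ for $j\ge0$ and $w=w^+$ for $j\le0$. Two paths whose starting points and endpoints are in opposite order share a vertex. Exchanging their tails shows that the right side of (3.1) is nondecreasing in $w$ for $j\ge0$ and nonincreasing in $w$ for $j\le0$. This proves (3.1).

If $w^-<w^+$, the rectangles from $(0,w^-)$ to $(n,v+j)$, $j\ge0$, cross those from $(0,w^+)$ to $(n,v-i)$, $i\ge0$, and are strictly wider. This persists when the first source is translated onto the second. So by (C), or trivially if $w^-=w^+$, the profile $X$ has the law of
$$G_n(v-w^-+j)-G_n(v-w^-)\quad(j\ge0),\qquad G_n(v-w^++j)-G_n(v-w^+)\quad(j\le0).$$
The two windows have disjoint interiors, and Corollary 1 gives regularity.

All arguments of $G_n$ here lie in $[n/4,3n/4]$. By (A), $s_\pm=d_\pm+\zeta_\pm$, where $d_\pm$ are obtained by replacing $G_n$ with $\Gamma(n,\cdot)$ and $\zeta_\pm$ have uniform exponential tails. Since $\partial\Gamma/\partial k=(n-2k)/\sqrt{k(n-k)}$, we have $|d_\pm|\le C(1+r)$, and $\max(d_-,d_+)\ge cr$ once $r\ge C$. For such $r$, split according to whether $\max|\zeta_\pm|\le cr/2$. This gives
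$$\mathfrak m(X)\le C(1+r)^{8/3-5}+C(1+r)^{18}e^{-cr}.$$
For bounded $r$ we have $\mathfrak m(X)\le C$. Hence (3.2) holds. □

By the symmetry $(n,k)\mapsto(-n,-k)$, the lemma also holds with the roles of starting points and endpoints exchanged.

## § 4. Random walks in a wedge

By (2.4), the event $E_n$ asks that one point maximize both $G_n$ and the sum of $G_n$ with an independent continuation value. This leads to the wedge
$$\mathcal K=\{(x,y):x<0,\ x+y<0\},$$
whose angle is $3\pi/4$. Comparison with walks confined to a half-line is an established tool for geodesics [5, 17]; here the wedge takes the place of the half-line.

Let $Z=(X,Y)$ be a planar walk from $0$, and let $z_0=(-1,0)$. For a wedge of angle $\varphi$, the probability of surviving $n$ steps is of order $n^{-\pi/(2\varphi)}$ (Denisov and Wachtel [18, Theorem 1]). Thus
$$cn^{-2/3}\le\mathbb P(z_0+Z_j\in\mathcal K\text{ for all }j\le n)\le Cn^{-2/3}. \tag{4.1}$$
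Conditioned on this event, the rescaled walk converges to the Brownian meander in $\mathcal K$ (Duraj and Wachtel [19, Theorem 1]). Hence the lower bound in (4.1) remains true if we also require
$$\max_{j\le n}|Z_j|\le C\sqrt n,\qquad \operatorname{dist}(z_0+Z_n,\partial\mathcal K)\ge c\sqrt n. \tag{4.2}$$
We also use the classical one-dimensional bound [20]
$$\mathbb P\big(\max_{j\le n}X_j\le x\big)\le C(1+x)n^{-1/2}\qquad(x\ge0). \tag{4.3}$$

Tilting a step by the density $(1-4\theta^2)e^{\theta x}$, $|\theta|<\frac12$, gives it mean $\mu=8\theta/(1-4\theta^2)$. Every real $\mu$ arises, and $|\theta|\le|\mu|/8$. The tilted step is a difference of two exponential variables with means at most $2+|\mu|$. So a sum of $j$ tilted steps has $L^q$ norm at most $C_q(\sqrt j+j|\mu|)$.

For $\mu\in\mathbb R^2$, write $\mathbb P_\mu$ for the law of the planar walk tilted in this way. On the first $j$ steps, $d\mathbb P_\mu/d\mathbb P\le e^{|\mu||Z_j|}$.

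**Lemma 3.** *Let $\nu$ be a stopping time with $\mathbb P(\nu>j)\le Mj^{-\rho}$ for $j\ge1$, where $M\ge1$ and $0\le\rho\le2/3$. If $k$ is a power of two and $|\mu_1|,|\mu_2|\le k^{-1/2}$, then*
$$\mathbb E_\mu\big[(1+|Z_k|/\sqrt k)^6;\ \nu>k\big]\le CMk^{-\rho}.$$

*Proof.* Write $k=2^m$, $\zeta_0=Z_1$, and $\zeta_i=Z_{2^i}-Z_{2^{i-1}}$ for $1\le i\le m$. Call $i$ *bad* if $|\zeta_i|>2^{(m+i)/4}$. The eighth moment gives $\mathbb P_\mu(i\text{ is bad})\le C4^{-(m-i)}$.

If none of $0,\dots,i$ is bad, then $|Z_{2^i}|\le7\sqrt k$, and the likelihood ratio at time $2^i$ is bounded. So the event that no index is bad contributes at most $CMk^{-\rho}$.

Suppose $i$ is the first bad index. Survival up to the start of block $i$, with no earlier bad index, has $\mathbb P_\mu$-probability at most $CM2^{-\rho i}$. The remaining steps are independent of this event. By the Cauchy–Schwarz inequality they contribute a factor at most $C2^{-(m-i)}$. Finally, $\sum_{i\le m}2^{-\rho i-(m-i)}\le C2^{-\rho m}$. □

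**Lemma 4.** *Let $X,Y$ be independent regular profiles of radii $L$ and $\ell$, with $4\ell\le L$. The event*
$$D(X,Y)=\{X_j\le0\text{ for }|j|\le L;\ \ X_j+Y_j\le0\text{ for }|j|\le\ell\}$$
*has probability at most $C\,\mathfrak m(X)\,\mathfrak m(Y)\,L^{-1}\ell^{-1/3}$.*

*Proof.* The event is decreasing. Given the four end values, we may therefore replace the profiles by four independent bridges. It then suffices to prove the following one-sided bound, for bridges from $0$ to $X_L=s\sqrt L$ and to $Y_\ell=t\sqrt\ell$:
$$\mathbb P\big(X_j\le0\ (0\le j\le L);\ X_j+Y_j\le0\ (0\le j\le\ell)\big)\le C\alpha(s)\beta(t)L^{-1/2}\ell^{-1/6}. \tag{4.4}$$

The left side vanishes if $s>0$. Otherwise put
$$S=1+|s|,\qquad k_*=\frac{\ell}{2S^2(1+|t|)^2},\qquad K_*=\frac L{4S^2}.$$
Let $k$ and $K$ be the largest elements of $\{0,1,2,4,8,\dots\}$ not exceeding $k_*$ and $K_*$. The event in (4.4) implies:

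- (i) $Z_j\in\overline{\mathcal K}$ for $j\le k$;
- (ii) $|X_\ell|\ge t_+\sqrt\ell$;
- (iii) $X_j\le0$ for $\ell\le j\le\ell+K$.

These conditions involve only the first half of each bridge.

Tilting does not change the law of a bridge. Let $q_j$ be the density of a sum of $j$ tilted steps with mean $s/\sqrt L$. For $j\le L/2$, the first $j$ steps of the bridge $X$ have density
$$q_{L-j}(s\sqrt L-X_j)\big/q_L(s\sqrt L)$$
relative to the tilted walk. A log-concave density with variance $\varsigma^2$ is at most $1/\varsigma$ everywhere and at least $1/(8\varsigma)$ at its mean [21, Lemma 5.5]. So this ratio is at most $8\sqrt2$. The same holds for $Y$. We may thus estimate the probability of (i)–(iii) under $\mathbb P_\mu$, where $\mu=(s/\sqrt L,\,t/\sqrt\ell)$.

Given the first $\ell$ steps, (iii) has probability at most $C(1+|X_\ell|)K_*^{-1/2}$. This follows from (4.3) and Lemma 3 applied to $X$ alone, and it is trivial if $K=0$. Using (ii) as well, we bound the left side of (4.4) by
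$$C\sqrt{\ell/K_*}\,(1+t_+)^{-5}\,\mathbb E_\mu\big[(1+|X_\ell|/\sqrt\ell)^6;\ \text{(i)}\big].$$
The increment $X_\ell-X_k$ is independent of the first $k$ steps and has $L^6$ norm at most $CS\sqrt\ell$. By (4.1) and Lemma 3, the expectation is at most $CS^6k_*^{-2/3}$. This also holds if $k=0$, because then $k_*<1$. Substituting $k_*$ and $K_*$ gives (4.4). □

For the lower bound, fix $R>0$ and $R'>R+1$, and put
$$\mathcal S=\{(x,y):R+1\le x\le R',\ |y|\le R',\ x+y\le R'\},\qquad \mathcal Q=[R'+1,R'+2]\times[0,1].$$

**Lemma 5.** *Let $\sigma=\sqrt\ell$, and let $Z=(X,Y)$ be a planar bridge on $[a,a+3\ell]$ with ends in $\sigma\mathcal S$. For $a+\ell\le k\le a+2\ell$, let $D_k$ be the event that $Z_k\in\sigma\mathcal Q$, $|Y_{k+1}-Y_k|\le1$, and*
$$R\sigma<X_j<X_k-2,\qquad X_j+Y_j<X_k+Y_k-2\qquad\text{for all }j\ne k.$$
*Then $\mathbb P(D_k)\ge c\,\ell^{-4/3}$ for large $\ell$, with constants depending only on $R,R'$.*

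*Proof.* Fix $z\in\sigma\mathcal Q$ and consider the convex set
$$\Omega=(z-(2,0)+\mathcal K)\cap\{x>R\sigma\}.$$
Both ends of the bridge lie in $\Omega$, at distance at least $\sigma/2$ from its boundary. Let $e$ be either end, and let $m\in[\ell,2\ell]$. We run a walk from $z$ for $m$ steps, in three stages.

First, with constant probability, its initial step lies in $[-5,-4]\times[-1,1]$. The walk is then in $z-(2,0)+z_0+\overline{\mathcal K}$.

Next apply (4.1) and (4.2) to the following $\lfloor\epsilon\ell\rfloor$ steps, with $\epsilon$ small and fixed. With probability at least $c\ell^{-2/3}$, the walk moves by at most $\sigma/2$, stays in $\Omega$, and ends at distance at least $c\sigma$ from $\partial\Omega$.

For the remaining steps, the local limit theorem gives density at least $c/\ell$ at $e$. The corresponding bridge stays within a small multiple of $\sigma$ of its chord, and hence in $\Omega$, with probability at least $c$. Indeed, its rescaled length and ends range over a compact set, and rescaled bridges converge to Brownian bridges.

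So the walk restricted in this way has density at least $c\ell^{-5/3}$ at $e$. The steps are symmetric, so this bound applies on both sides of $k$. The unrestricted transition density between the two ends is at most $C/\ell$, and $\sigma\mathcal Q$ has area $\ell$. Integrating over $z$ gives
$$\mathbb P(D_k)\ge c\,\ell\cdot\ell^{-10/3}\cdot\ell=c\,\ell^{-4/3}.\qquad\square$$

## § 5. The probability of an optimal horizon

**Proposition 2.** *For all $n\ge1$, $\mathbb P(E_n)\le Cn^{-2/9}$. For $m<n\le2m$,*
$$\mathbb P(E_m\cap E_n)\le C(n-m)^{-4/9}. \tag{5.1}$$

*Proof.* We begin with (5.1), and may assume that $\Delta=n-m$ is large. Put
$$p=m+\lfloor\Delta/2\rfloor,\qquad L=\lfloor m^{2/3}\rfloor,\qquad \ell=\lfloor\Delta^{2/3}/4\rfloor,$$
so that $4\ell\le L$.

On $E_m\cap E_n$, the part of $\gamma$ between levels $m$ and $n$ is the best path from $(m,y_m)$ to level $n$. The point $y_m$ is independent of the levels $>m$, so this best path is distributed as a translate of the best $\Delta$-step path from $o$. By Lemma 1, after discarding an event of probability $C\Delta^{-2}$, the mean slope of $\gamma$ is within $1/5$ of $1/2$ on each of $[0,m]$, $[m+1,p]$ and $[p+1,n]$.

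Partition $\mathbb Z$ into intervals $\Lambda$ of $\ell$ points. We split the event according to the values $v_1=\gamma_m$ and $v_2=\gamma_n$, the interval $\Lambda\ni\gamma_p$, and the steps $\varepsilon_1,\varepsilon_2,\varepsilon_3$ that $\gamma$ takes from levels $m,p,n$. For each deterministic choice compatible with the slope bounds, define four regular profiles:

- $X_j=G_m(v_1+j)-G_m(v_1)$, of radius $L$;
- $Y$, of radius $\ell$, given by the reversed Lemma 2 for paths from $(m+1,v_1+\varepsilon_1+j)$ to $\{p\}\times\Lambda$;
- $X'$, of radius $4\ell$, given by Lemma 2 for paths from $\{p+1\}\times(\Lambda+\varepsilon_2)$ to $(n,v_2+j)$;
- $Y'_j=B(n+1,v_2+\varepsilon_3+j)-B(n+1,v_2+\varepsilon_3)$, of radius $\ell$.

They depend on disjoint sets of levels, so they are independent.

On the event under consideration, $X\le0$ because $v_1=y_m$. Since $\gamma$ is a geodesic to $(p,\gamma_p)$, shifting its edge between levels $m$ and $m+1$ by $j$ cannot increase the weight. By (3.1) this gives $X_j+Y_j\le0$.

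Next, paths to $(n,v_2+j)$ may be routed through $(p+1,\gamma_{p+1})$, and for $j=0$ this is optimal. Hence $X'_j\le G_n(v_2+j)-G_n(v_2)$. It follows that $X'\le0$, because $v_2=y_n$, and that $X'_j+Y'_j\le0$, by (2.4).

Thus the independent events $D(X,Y)$ and $D(X',Y')$ both occur. By Lemma 4 and (3.2),
$$\sum_{v_2}\mathbb P(D(X',Y'))\le C\ell^{-4/3}\sum_{v_2}\mathfrak m(X')\le C\ell^{-1/3} \tag{5.2}$$
uniformly in $\Lambda$. Likewise $\sum_\Lambda\mathfrak m(Y)\le C$ for each $v_1$, and $\sum_{v_1}\mathfrak m(X)\le CL$. Therefore
$$\sum_{v_1,\Lambda}\mathbb P(D(X,Y))\le C\ell^{-1/3}.$$
Multiplying these bounds and summing over the eight choices of steps gives $C\ell^{-2/3}$. This proves (5.1).

For the first claim, take $\ell=\lfloor n^{2/3}/4\rfloor$ and $X'_j=G_n(v_2+j)-G_n(v_2)$. The case $|y_n-n/2|>n/5$ is negligible by Lemma 1, and (5.2) gives $\mathbb P(E_n)\le C\ell^{-1/3}$. □

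**Proposition 3.** *For large $n$, $\mathbb P(E_n)\ge cn^{-2/9}$.*

*Proof.* Put $\ell=\lfloor n^{2/3}\rfloor$, $\sigma=\sqrt\ell$, $a=\lfloor n/2\rfloor$ and $b=a+3\ell$. Let $X=G_n-2n$, and subtract $2n$ from the floor $\phi$ as well. Take an independent copy $(\omega'_k)$ of the rewards on level $n$, and set
$$B'_k=\omega'_k+\max\{B(n+1,k),B(n+1,k+1)\},\qquad Y_k=B'_k-B'_a.$$
By (B), $Y$ is a two-sided walk, independent of $(X,\phi)$. By (2.4), $\gamma_n$ maximizes $X_k+Y_k-\omega'_k$ over $0\le k\le n$, and the maximum equals
$$B(o)-B(n,a)-2n+\omega(n,a)-\omega'_a.$$
By (2.3), and since $\max_{0\le k\le n}\omega'_k=O(\log n)$ in probability, the variable $\max(X+Y)/\sigma$ is bounded above in probability. So is $\max X/\sigma$, because $(X,-Y)$ has the law of $(X,Y)$ and $2\max X\le\max(X+Y)+\max(X-Y)$.

Using (A) and $\phi\le X$, choose $R$ so that, with probability at least $\frac12$,
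$$\max\phi\le R\sigma,\qquad |X_{a-\ell}|\le R\sigma,\qquad |X_{b+\ell}|\le R\sigma.$$
Apply Corollary 1 on $(a-\ell,b+\ell)$. A bridge with such ends exceeds $(R+1)\sigma$ at both $a$ and $b$ with probability bounded below. Hence
$$\max\phi\le R\sigma,\qquad X_a\ge(R+1)\sigma,\qquad X_b\ge(R+1)\sigma \tag{5.3}$$
hold together with probability at least some $c_1>0$. Now choose $R'>R+1$ so large that
$$|Y_b|\le R'\sigma,\qquad X_j\le R'\sigma\ \text{ and }\ X_j+Y_j\le R'\sigma\quad\text{for all }j\in[0,n]\setminus(a,b) \tag{5.4}$$
fails with probability at most $c_1/2$.

Let $\mathcal G$ be the event that (5.3) and (5.4) hold. It has probability at least $c_1/2$, and it is determined by $\phi$ and the values of $(X,Y)$ outside $(a,b)$. Given these data, $(X,Y)$ is a planar bridge on $[a,b]$ conditioned on $X\ge\phi$. On $\mathcal G$ its ends lie in $\sigma\mathcal S$, and $D_k$ implies $X\ge\phi$. So the conditioning can only increase the probability of $D_k$, and Lemma 5 gives
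$$\mathbb P(\mathcal G\cap D_k)\ge c\,\ell^{-4/3}\qquad(a+\ell\le k\le a+2\ell).$$
On $\mathcal G\cap D_k$, the point $k$ maximizes both $X$ and $X+Y$ over $[0,n]$, with a margin greater than 2.

It remains to remove $\omega'$. The variables
$$e_j=B'_j-B(n+1,j+1),\qquad e'_j=B'_{j+1}-B(n+1,j+1)$$
are independent exponentials with mean 2, and $e'_j-e_j=Y_{j+1}-Y_j$. Hence $\eta_k=\min(e_k,e'_k)$ is exponential with mean 1 and independent of $(X,\phi,Y)$. On $\mathcal G\cap D_k\cap\{\eta_k\le1\}$ we have
$$\omega'_k\le e_k\le\eta_k+|Y_{k+1}-Y_k|\le2.$$
So $k$ also maximizes $X+Y-\omega'$, which means $\gamma_n=k=y_n$. These events are disjoint for different $k$. Summing over $k$ gives $\mathbb P(E_n)\ge c\ell^{-1/3}$. □

## § 6. Existence and uniqueness of the strictly optimal control

*Proof of Theorem 1.* Let $\tau=\{n\ge1:\gamma_n=y_n\}$ be the set of positive integer optimal horizons of $u^0$. Propositions 2 and 3 give the bounds in part 1 for this set. They also show that $\sum_{n\in\tau}n^{-s}$ has finite mean for $s>7/9$. Almost surely, then, the series converges for all such $s$.

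*Divergence with positive probability.* Let $W_N=|\tau\cap(N,2N]|$. For large $N$, Proposition 3 gives $\mathbb EW_N\ge cN^{7/9}$, and Proposition 2 gives
$$\mathbb EW_N^2\le \mathbb EW_N+CN\sum_{\Delta\le N}\Delta^{-4/9}\le CN^{14/9}.$$
By the Paley–Zygmund inequality, $\mathbb P(W_N\ge cN^{7/9})\ge c$. With probability at least $c$, this happens for infinitely many $N=2^i$. So the event
$$\mathcal A=\Big\{\sum_{n\in\tau}n^{-7/9}=\infty\Big\}$$
has positive probability.

*A zero–one law.* Resample finitely many rewards, and mark the new objects with a tilde. Beyond the resampled levels, $\tilde\gamma$ is a ray of the original environment. By (B), it merges with $\gamma$. Let $z$ be a common vertex beyond those levels.

By Lemma 1 and the Borel–Cantelli lemma, $y_n/n$ and $\tilde y_n/n$ tend to $\frac12$. The best $n$-step paths of the two environments therefore converge to $\gamma$ and $\tilde\gamma$. For large $n$ both pass through $z$, and from there both follow the best path from $z$ to level $n$. Thus $y_n=\tilde y_n$ and $\gamma_n=\tilde\gamma_n$ for all large $n$, and $\tau$ differs from $\tilde\tau$ by a finite set.

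So $\mathcal A$ is almost surely unchanged by any finite resampling. Kolmogorov's zero–one law gives $\mathbb P(\mathcal A)=1$. In particular, $\tau$ is infinite and $u^0$ is strictly optimal, and part 2 follows.

*Uniqueness.* Let $u$ be any strictly optimal control; its horizons need not be integers. By (2.1), it follows an infinite path $(n,k_n)$. For infinitely many $n$, the first $n$ steps of this path form a geodesic of weight at least $\max G_n-\max_{0\le k\le n}\omega(n,k)$. Almost surely the subtracted maximum is below $\sqrt n$ for large $n$. Lemma 1 and the Borel–Cantelli lemma then give $k_n/n\to\frac12$ along these $n$. So these geodesics converge to $\gamma$, and $u=u^0$. □

**Remark 1.** Part 2 implies that, almost surely,
$$\limsup_{N\to\infty}\frac{\log|\tau\cap[1,N]|}{\log N}=\frac79.$$
In particular, $\tau$ has density zero, and no control is optimal for all large horizons. We have not proved that this upper limit is a limit. The proof also uses the exponential law of the rewards in an essential way.

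**Remark 2.** Along every trajectory that follows a path, $\partial g/\partial x=0$, and $g$ does not depend on $u$. So the multipliers $\lambda=1$, $\psi\equiv0$ satisfy the necessary conditions of [1] for every such trajectory and every sequence of horizons. The sparsity in Theorem 1 cannot be detected by those conditions.

## § 7. Example

Existence in Theorem 1 does not follow from the form of the problem alone. Take deterministic rewards of period 2 in time:
$$\omega(n,0)=3,\qquad \omega(n,1)=4\ \text{ for even }n,\qquad \omega(n,2)=4\ \text{ for odd }n,$$
and $\omega(n,k)=1$ otherwise.

Compare a path with the one that stays at $k=0$. A stay of $i$ levels at $k=1$, or at $k=2$, gains at most $(3-i)/2$. Each level at $k\ge3$ loses 2. The factor $\vartheta$ in (2.1) changes the total gain by at most 2. So a path with $j$ levels away from $k=0$ gains at most $5-j/2$, and an optimal path has $j\le10$. A strictly optimal control would therefore have to be $u\equiv0$.

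However, $u\equiv0$ is not optimal for any $T\in(n-\frac12,n+\frac12]$ with $n\ge2$. For even $n$, moving to $k=1$ at the last level gains $\vartheta$. For odd $n$, moving to $k=1$ and then to $k=2$ at the last two levels gains $1+\vartheta$. Hence this problem has no strictly optimal control.
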